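\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbf{B}}
\newcommand{\Sph}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Id}{\operatorname{Id}}
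\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title[Sharp angle inequalities for congruent cones]
{Sharp Krein--Krasnoselskii--Milman inequalities for congruent convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Krein, Krasnoselskii, and Milman, two complementary subspaces
make the same Dixmier angle as their orthogonal complements. Bauschke, Ouyang,
and Wang showed that this fails for convex cones and their polars. We determine
how much of it survives in $\R^n$, $n\geq3$, when one cone is congruent to the
polar of the other, a condition that is automatic for complementary subspaces.

If the cosine of such a pair is at most $\eps$, then the largest possible cosine
of the polar pair is $\eps^{2/(\lceil n/2\rceil+1)}$, up to absolute constants.
The exact constant as $\eps\to0$ is given by the critical determinant of a
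parabolic lens. It equals $(2\pi^2)^{1/3}$ in $\R^3$ and $(8\pi^2)^{1/3}$ in
$\R^4$, and for large $n$ it is asymptotic to $\pi^2\gamma_d/d$, where
$d=\lceil n/2\rceil$ and $\gamma_d$ is Hermite's constant. If we only assume that
the statistical dimensions add up to $n$, then the sharp exponent is $2/n$.
In infinite dimensions, congruence yields no estimate at all.
\end{abstract}

\maketitle

\section{Introduction}

In what follows,
\[
\boxed{\text{$\HH$ is a real Hilbert space, and ``cone'' means ``nonempty closed convex cone''.}}
\]
We write $\Ball$ and $\Sph$ for the closed unit ball and the unit sphere. A cone
$K$ has the polar cone
$K^\ominus:=\{y\mid \innp{x,y}\leq0\text{ for all }x\in K\}$ and the dual cone
$K^\oplus:=-K^\ominus$.

\begin{definition}{\bf (Dixmier and Friedrichs angle)} (See \cite{DH}.)
The cosines of the \emph{Dixmier angle} and of the \emph{Friedrichs angle}
between cones $K_1$ and $K_2$ are, respectively,
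\begin{align*}
c_0(K_1,K_2)&:=\sup\{\innp{x,y}\mid x\in K_1\cap\Ball,\ y\in K_2\cap\Ball\},\\
c(K_1,K_2)&:=c_0\big(K_1\cap(K_1\cap K_2)^\ominus,\,K_2\cap(K_1\cap K_2)^\ominus\big).
\end{align*}
\end{definition}

Let us call $(K_1,K_2)$ \emph{complementary} if $K_1\cap K_2=\{0\}$ and
$K_1+K_2=\HH$.

\begin{fact}{\bf (Krein, Krasnoselskii, and Milman)}
{\rm (See \cite[Theorem~15]{Deutsch}.)}\label{f:KKM}
Every complementary pair $(M,N)$ of closed linear subspaces satisfies
$c_0(M,N)=c_0(M^\perp,N^\perp)$.
\end{fact}

Its companion is Solmon's identity $c(M,N)=c(M^\perp,N^\perp)$, which holds for all
closed subspaces; see \cite[Theorem~16]{Deutsch}, and \cite{BKM} for a recent
short proof.

Bauschke, Ouyang, and Wang \cite{BOW} investigated whether these identities extend
to cones, and their findings were largely negative. The hypotheses of their
variant of Fact~\ref{f:KKM} force both cones to be linear
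\cite[Theorem~4.1]{BOW}. For a complementary pair in $\R^n$ with a nonlinear
member, one always has $c_0(K_1^\oplus,K_2^\ominus)=1$
\cite[Theorem~4.11]{BOW2}, so the dual-polar pair carries no information. As for
the polar pair, \cite[Example~3.1]{BOW} is a complementary pair with
$c_0(K_1,K_2)=1/\sqrt2$ and $c_0(K_1^\ominus,K_2^\ominus)=0$.

That example consists of a quadrant and a halfplane, so the sizes of the two cones
do not fit together. This cannot happen for complementary subspaces of $\R^n$,
because $\dim M=\dim N^\perp$. For cones, such a condition has to be imposed, and
there are two natural ways to do so.

\begin{definition}{\bf (matched pairs and statistical dimension)}
A pair of cones $(K_1,K_2)$ is \emph{matched} if $K_1=U(K_2^\ominus)$ for some
orthogonal operator (surjective linear isometry) $U$ on $\HH$.
The \emph{statistical dimension} \cite{ALMT} of a cone $K$ in $\R^n$ is
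$\delta(K):=n\,\E\norm{\Pro_Kx}^2$, where $\Pro_K$ is the projector onto $K$ and
$x$ is uniformly distributed on $\Sph$.
\end{definition}

In $\R^n$, complementary subspaces are matched, and matched pairs satisfy
$\delta(K_1)+\delta(K_2)=n$. \emph{Our goal is to find the best possible substitute
for Fact~\ref{f:KKM} under each of these two conditions.} In the plane, two congruent
cones are interchanged by a reflection, and so Fact~\ref{f:KKM} remains true for
matched pairs. We therefore always assume that
\[
\boxed{n=2m+\sigma\geq3,\quad\text{where $m\geq1$ is an integer and $\sigma\in\{1,2\}$,}}
\]
and we study
\[
\omega_n(\eps):=\sup\big\{c_0(K_1^\ominus,K_2^\ominus)\ \big|\
(K_1,K_2)\text{ complementary and matched in }\R^n,\ c_0(K_1,K_2)\leq\eps\big\}.
\]
For subspaces, this supremum would be $\eps$. For cones, the answer comes from
the geometry of numbers. Let $\Delta_m$ be the \emph{critical determinant} of the lens
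\[
L_m:=\{(t,x)\in\R\times\R^m\mid |t|+\norm{x}^2\leq1\},
\]
that is, the infimum of the determinants of the lattices in $\R^{m+1}$ that meet
$L_m$ only at the origin. Our main result (Theorem~\ref{t:main}) states that
\[
\tfrac1{21}\,\eps^{2/(m+2)}\leq\omega_n(\eps)\leq42\,\eps^{2/(m+2)}
\qquad(0<\eps\leq1)
\]
and that
\begin{equation}\label{e:An}
\lim_{\eps\downarrow0}\frac{\omega_n(\eps)}{\eps^{2/(m+2)}}=A_n,
\qquad\text{where}\quad
A_n:=\Big(\frac{\sigma\,\pi^m}{m^{m/2}\Delta_m}\Big)^{2/(m+2)}.
\end{equation}
We evaluate $A_3$ and $A_4$, and we show that finding the asymptotics of $A_n$ is
equivalent to finding those of Hermite's constant (Corollary~\ref{c:constants}).
Under the weaker condition $\delta(K_1)+\delta(K_2)=n$, the sharp exponent is
$2/n$, again with absolute constants (Theorems~\ref{t:stat} and~\ref{t:statlow}).
In infinite dimensions there is no estimate, even for complementary matched pairs
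(Corollary~\ref{c:inf}).

The case $\eps=0$ of our upper bounds is known. For matched pairs, it follows from
the fact that an isometry of a compact metric space into itself is onto \cite{FH}.
For the statistical dimension, it is the strict monotonicity of $\delta$; see,
e.g., \cite[Remark~1.9]{Kab}. The closest quantitative results that we know of
compare the Hausdorff distance of compact convex sets with integral distances; see
Vitale \cite{Vitale} and Aitokhuehi et al.\ \cite{Ait}. In particular, the exponent
$2/n$ is the conical counterpart of the one in \cite[Theorems~1.3 and~1.4]{Ait},
where the constants depend on an ambient body. We are not aware of earlier work
on the larger exponent for congruent sets or on the constant \eqref{e:An}.

Section~\ref{s:aux} contains the tools. The inequalities are proved in
Section~\ref{s:pos}, and the cones showing that they cannot be improved are
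constructed in Section~\ref{s:neg}. We write $d(x,C)$ for the distance from $x$
to $C$, and $t_+:=\max\{t,0\}$. Other notation is as in \cite{BC}.

\section{Auxiliary results}\label{s:aux}

\begin{fact}{\bf (Moreau)} {\rm (See \cite[Section~6.3]{BC}.)}\label{f:Moreau}
Let $K$ be a cone and let $x\in\HH$. Then $p=\Pro_Kx$ if and only if $p\in K$,
$x-p\in K^\ominus$, and $x-p\perp p$. In this case, $x-p=\Pro_{K^\ominus}x$.
Moreover, $K^{\ominus\ominus}=K$ and
$\norm{\Pro_Kx}=\max\{\innp{x,y}\mid y\in K\cap\Ball\}$.
\end{fact}

\begin{fact}{\bf (Minkowski)} {\rm (See \cite[Chapter~V]{Cassels}.)}\label{f:Mink}
The critical determinant of a convex body $L=-L$ in $\R^2$ is the minimum of
$|\det(p,q)|$ over all $p,q$ such that $p$, $q$, and $p+q$ lie on the boundary of $L$.
\end{fact}

The \emph{excess} of a cone $A$ over a cone $B$ is
\[
\ex(A,B):=\sup\{d(x,B)\mid x\in A\cap\Ball\}=c_0(A,B^\ominus),
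\]
where the equality comes from Fact~\ref{f:Moreau}. For cones $A,B,C$ and orthogonal
$U,V$, we have $\ex(UA,UB)=\ex(A,B)$ and
\begin{equation}\label{e:tri}
\ex(A,C)\leq\ex(A,B)+\ex(B,C),\qquad \ex(UA,VA)\leq\norm{U-V};
\end{equation}
the first inequality holds because $\Pro_B$ maps $\Ball$ into $\Ball$. The matched
pairs are the pairs $(K_1,K_2)=(UK,K^\ominus)$, and for these
\begin{equation}\label{e:dict}
c_0(K_1,K_2)=\ex(UK,K),\qquad c_0(K_1^\ominus,K_2^\ominus)=\ex(K,UK).
\end{equation}

Our first lemma ties both cosines to a single function. It is modelled on the
identity $\norm{P+Q}=1+\norm{PQ}$ for nonzero orthogonal projectors \cite{DT}.

\begin{lemma}\label{l:G}
Let $K_1$ and $K_2$ be cones in $\R^n$, set $h:=c_0(K_1^\ominus,K_2^\ominus)$, and define
\[
G\colon\Sph\to\R\colon x\mapsto1-\norm{\Pro_{K_1}x}^2-\norm{\Pro_{K_2}x}^2.
\]
Then $G\geq-c_0(K_1,K_2)$. If $h>0$, then there are orthonormal vectors $u,v$ such that
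\begin{align}
G(x)&\geq(1+h)\innp{u,x}_+^2-1&&\text{for all }x\in\Sph,\label{e:G1}\\
G(x)&\geq(1+h)\innp{u,x}^2+(1-h)\innp{v,x}^2-1
&&\text{if }\innp{u,x}\geq|\innp{v,x}|.\label{e:G2}
\end{align}
\end{lemma}

\begin{proof}
Set $p_i:=\Pro_{K_i}x$ and $s:=\norm{p_1}^2+\norm{p_2}^2$. By Fact~\ref{f:Moreau},
\[
s^2=\innp{x,p_1+p_2}^2\leq\norm{p_1+p_2}^2\leq\big(1+c_0(K_1,K_2)\big)s,
\]
which gives the first claim. If $h>0$, choose unit vectors $a\in K_1^\ominus$ and
$b\in K_2^\ominus$ with $\innp{a,b}=h$, and write them as
$\sqrt{(1+h)/2}\,u\pm\sqrt{(1-h)/2}\,v$ with $u,v$ orthonormal. Then
\[
G(x)=\norm{\Pro_{K_1^\ominus}x}^2+\norm{\Pro_{K_2^\ominus}x}^2-1
\geq\innp{a,x}_+^2+\innp{b,x}_+^2-1.
\]
The right side is at least $\frac12\innp{a+b,x}_+^2-1$, which is \eqref{e:G1}.
If $\innp{u,x}\geq|\innp{v,x}|$, then $\innp{a,x}$ and $\innp{b,x}$ are
nonnegative, and \eqref{e:G2} follows.
\end{proof}

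The next lemma has no analogue for subspaces. It is the reason why the dimensions
$2m+1$ and $2m+2$ share the same exponent.

\begin{lemma}\label{l:axis}
Let $K$ be a cone in $\R^n$ that is not a linear subspace, and let $U$ be orthogonal
with $\ex(UK,K)\leq\eps<1$. Then there is an orthogonal $V$ with eigenvalue $1$
such that $\det V=\det U$,
\[
\ex(VK,K)\leq\eps+\arcsin\eps,\quad\text{and}\quad
\ex(K,UK)\leq\ex(K,VK)+\arcsin\eps.
\]
\end{lemma}

\begin{proof}
Take $z\in K$ with $-z\notin K$. For $x\in K\cap\Ball$, the vector
$x+(1-\norm{x})z$ is nonzero; let $r(x)\in K\cap\Sph$ be its normalization.
Since $\norm{\Pro_KUy}^2\geq1-\eps^2>0$ for $y\in K\cap\Sph$, the map
$x\mapsto\Pro_KUr(x)/\norm{\Pro_KUr(x)}$ is a continuous self-map of $K\cap\Ball$.
By Brouwer's theorem, it has a fixed point $x$. Then $\norm{x}=1$, $r(x)=x$, and
$\innp{Ux,x}=\norm{\Pro_KUx}\geq\sqrt{1-\eps^2}$. Hence some planar rotation $R$
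through an angle of at most $\arcsin\eps$ takes $Ux$ to $x$. Set $V:=RU$. Then
$Vx=x$ and $\norm{U-V}\leq\arcsin\eps$, and it remains to apply \eqref{e:tri}.
\end{proof}

We also need to approximate an arbitrary lattice by the special lattices of
simultaneous Diophantine approximation. This idea is due to Davenport \cite{Dav}.
We include a proof of the version we need; a similar triangular device appears in
\cite{SVC}.

\begin{lemma}\label{l:Dav}
Let $D>\Delta_m$. For every sufficiently large real $T$, there is
$\alpha\in\R^m$ such that
\[
Dl/T^m+T^2d(l\alpha,\Z^m)^2\geq1\qquad\text{for all integers }l\geq1.
\]
\end{lemma}

\begin{proof}
Choose an invertible matrix $B$, with rows and columns indexed by $0,\dots,m$, such that
\begin{equation}\label{e:adm}
|\det B|<D\quad\text{and}\quad B\Z^{m+1}\cap L_m=\{0\}.
\end{equation}
Since $L_m$ is compact, this is an open condition, and we may take $B$ rational.
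Write $B^{-1}=(b\,|\,C)$, where $b$ is the column with index $0$. Unimodular row
operations on $B^{-1}$ do not change $B\Z^{m+1}$, so we may assume that $C_{ik}=0$
whenever $i\geq k\geq1$. Let $N_T$ be the integer matrix of the same shape as $C$
with entries $\lfloor TC_{ik}\rfloor$ for $i\neq k$ and $1$ for $i=k$. Then
$N_T/T\to C$. Hence, for large $T$, the matrix $B_T:=(b\,|\,N_T/T)^{-1}$ exists and
satisfies \eqref{e:adm}.

Let $e_0,\dots,e_m$ be the standard basis. The matrix $(e_0\,|\,N_T)$ is triangular
with unit diagonal, so its columns form a basis of $\Z^{m+1}$. Their images under
$B_T$ are $(t,T\alpha):=B_Te_0$ and $Te_1,\dots,Te_m$. Thus $|t|T^m=|\det B_T|<D$.
For $l\geq1$ and $p\in\Z^m$, the nonzero lattice point $(lt,T(l\alpha-p))$ lies
outside $L_m$, which proves the claim.
\end{proof}

\section{Positive results}\label{s:pos}

We start with the weaker of our two hypotheses. Complementarity is not needed in
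this section.

\begin{theorem}{\bf (inequality via the statistical dimension)}\label{t:stat}
Let $K_1$ and $K_2$ be cones in $\R^n$ with $\delta(K_1)+\delta(K_2)\geq n$. Then
\[
c_0(K_1^\ominus,K_2^\ominus)\leq16\,c_0(K_1,K_2)^{2/n}.
\]
\end{theorem}

\begin{proof}
Set $\eps:=c_0(K_1,K_2)$ and use the notation of Lemma~\ref{l:G}; we may assume
that $h>0$. Let $x$ be uniform on $\Sph$. The hypothesis says that $\E G(x)\leq0$. Write
$(\innp{u,x},\innp{v,x})=\sqrt{1-s}\,(\cos\phi,\sin\phi)$. Then $s$ and $\phi$ are
independent, $\phi$ is uniform on $[-\pi,\pi]$, and $\mathbb P(s\leq t)=t^{(n-2)/2}$
for $0\leq t\leq1$. If $|\phi|\leq\pi/6$ and $s\leq h/6$, then \eqref{e:G2} gives
\[
G(x)\geq h(1-s)\cos2\phi-s\geq h/2-3s/2\geq h/4.
\]
Since $G+\eps\geq0$ everywhere,
\[
\eps\geq\E(G(x)+\eps)\geq\tfrac h4\cdot\tfrac16\,(h/6)^{(n-2)/2}=\tfrac14(h/6)^{n/2}.
\]
Finally, $6\cdot4^{2/n}\leq16$ for $n\geq3$.
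\end{proof}

For matched pairs, we can average over a torus instead of the whole sphere. For
$r\geq0$ and $\tau\in\{1,2\}$, let us say that an orthogonal operator $V$ has
\emph{type} $(r,\tau)$ if $V^\tau$ is the orthogonal direct sum of $r$ planar
rotations, through arbitrary angles, and an identity operator. Type $(r,1)$
implies type $(r,2)$. If $2r\leq n$ and $V$ has at most $2r$ nonreal eigenvalues,
counted with multiplicity, then $V$ has type $(r,2)$.

\begin{proposition}\label{p:crude}
Let $K$ be a cone in $\R^n$ and let $V$ have type $(r,2)$. Then
\[
\ex(K,VK)^{(r+2)/2}\leq4(2\pi)^r\ex(VK,K).
\]
\end{proposition}

\begin{proof}
Set $\eps:=\ex(VK,K)$ and $h:=\ex(K,VK)$, assume that $h>0$, and apply
Lemma~\ref{l:G} to $(VK,K^\ominus)$. Here
\begin{equation}\label{e:cob}
G=f-f\circ V^{-1},\quad\text{where } f(x):=\norm{\Pro_Kx}^2.
\end{equation}
Let $R$ rotate the $r$ planes of $V^2$ through independent uniform angles in
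$[-\pi,\pi]$, and let $\mu$ be the average of the distributions of $Ru$ and $VRu$.
Since $V^2R$ and $R$ have the same distribution, $\mu$ is invariant under $V$.
Thus $\int G\,d\mu=0$.

With probability $(\sqrt h/(2\pi))^r$, all $r$ angles are at most $\sqrt h/2$ in
absolute value. In that case $\innp{u,Ru}\geq\cos(\sqrt h/2)$, and \eqref{e:G1} yields
$G(Ru)\geq(1+h)(1-h/4)-1\geq h/2$. Since $G+\eps\geq0$, we conclude that
\[
\eps=\int(G+\eps)\,d\mu\geq\frac12\cdot\frac h2\Big(\frac{\sqrt h}{2\pi}\Big)^r.\qedhere
\]
\end{proof}

To get the exact constant, we replace the average by one well-chosen power of $V$.

\begin{proposition}\label{p:sharp}
Let $\tau\in\{1,2\}$ and $A>\big(\tau\pi^m/(m^{m/2}\Delta_m)\big)^{2/(m+2)}$.
Then there is $\eps_0>0$, depending only on $m$, $\tau$, and $A$, with the following
property. If $K$ is a cone in $\R^n$, $V$ has type $(m,\tau)$, $0<\eps\leq\eps_0$,
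and $\ex(VK,K)\leq\eps$, then $\ex(K,VK)\leq A\eps^{2/(m+2)}$.
\end{proposition}

\begin{proof}
Fix $\xi\in\left]0,1\right[$ so small that
\begin{equation}\label{e:xi}
\tau\pi^m\Big(\frac{1+2\xi}{m}\Big)^{m/2}\big((1-\xi)A\big)^{-(m+2)/2}<\Delta_m.
\end{equation}
Suppose that $h:=\ex(K,VK)>A\eps^{2/(m+2)}$. By Proposition~\ref{p:crude}, we can
make $h$ as small as we like by the choice of $\eps_0$. We arrange that
\begin{equation}\label{e:small}
h\leq\xi,\qquad 4mh/\xi<1,\qquad \tfrac16(4mh/\xi)^{3/2}<\xi h.
\end{equation}
Choose unit vectors $a\in K$ and $b\in(VK)^\ominus$ with $\innp{a,b}=h$. By \eqref{e:tri},
\begin{equation}\label{e:orbit}
\innp{V^{\tau j}a,b}\leq\ex(V^{\tau j}K,VK)\leq\tau j\eps\qquad(j\geq1).
\end{equation}
Let $\theta=(\theta_1,\dots,\theta_m)$ be the rotation angles of $V^\tau$. Let
$a_k,b_k$ be the components of $a,b$ in the $k$th plane, let $a_0,b_0$ be the
remaining components, and set $w_k:=\innp{a_k,b_k}$. Then
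\begin{equation}\label{e:trig}
\innp{V^{\tau j}a,b}
=h-\sum_{k=1}^mw_k(1-\cos j\theta_k)+\sum_{k=1}^ms_k\sin j\theta_k,
\end{equation}
where $|s_k|\leq\norm{a_k}\norm{b_k}$. By Cauchy--Schwarz, $\sum_{k=1}^m|s_k|\leq1$
and $\sum_{k=0}^m|w_k|\leq1$. Because $\sum_{k=0}^mw_k=h$, it follows that
$\sum_{k=1}^m(w_k)_+\leq(1+h)/2$. Hence the numbers $v_k:=(w_k)_++\xi/(2m)$,
$1\leq k\leq m$, have sum at most $(1+2\xi)/2$.

Set $\eta:=(1-\xi)h$, and consider the lattice of all points
\[
\Big(\frac{\tau j\eps-\sum_ks_kx_k}{\eta},\ \sqrt{\frac{v_1}{2\eta}}\,x_1,\ \dots,\
\sqrt{\frac{v_m}{2\eta}}\,x_m\Big),\qquad j\in\Z,\quad x\in j\theta+2\pi\Z^m.
\]
By the inequality of arithmetic and geometric means and by \eqref{e:xi}, its
determinant is
\[
\frac{\tau\eps}{\eta}(2\pi)^m\prod_{k=1}^m\sqrt{\frac{v_k}{2\eta}}
\leq\tau\eps\,\pi^m\Big(\frac{1+2\xi}{m}\Big)^{m/2}\eta^{-(m+2)/2}<\Delta_m.
\]
It therefore has a nonzero point in $L_m$. That is, some $(j,x)\neq(0,0)$ as above satisfies
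\begin{equation}\label{e:point}
\Big|\tau j\eps-\sum_ks_kx_k\Big|+\frac12\sum_kv_kx_k^2\leq(1-\xi)h.
\end{equation}
In particular, $x_k^2\leq4mh/\xi<1$ for all $k$. This rules out $j=0$, and after a
change of sign we may assume that $j\geq1$. Using \eqref{e:orbit}, \eqref{e:trig},
$0\leq1-\cos t\leq t^2/2$, and $|\sin t-t|\leq|t|^3/6$, we obtain
\[
\tau j\eps\geq h-\frac12\sum_kv_kx_k^2+\sum_ks_kx_k-\frac16(4mh/\xi)^{3/2}.
\]
Together with \eqref{e:point}, this gives $\xi h\leq\frac16(4mh/\xi)^{3/2}$, which
contradicts \eqref{e:small}.
\end{proof}

\begin{theorem}{\bf (inequality for matched pairs)}\label{t:upper}
Let $0<\eps\leq1$, and let $(K_1,K_2)$ be a matched pair in $\R^n$ with
$c_0(K_1,K_2)\leq\eps$. Then
\[
c_0(K_1^\ominus,K_2^\ominus)\leq42\,\eps^{2/(m+2)}
\quad\text{and}\quad
c_0(K_1^\ominus,K_2^\ominus)\leq(A_n+o(1))\,\eps^{2/(m+2)},
\]
where, for fixed $n$, the term $o(1)$ tends to $0$ as $\eps\downarrow0$, uniformly
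in the pair.
\end{theorem}

\begin{proof}
We may assume that $\eps<1$. Write $(K_1,K_2)=(UK,K^\ominus)$ and $h:=\ex(K,UK)$,
and recall \eqref{e:dict}. If $K$ is linear, then $K_1\cap K_2=\{0\}$ and
$\dim K_1+\dim K_2=n$. In this case Fact~\ref{f:KKM} gives $h\leq\eps$, and we are done.

Otherwise, take $V$ from Lemma~\ref{l:axis}. Then $\ex(VK,K)\leq3\eps$, and $V$ has
type $(m,2)$ because $1$ is an eigenvalue. By Proposition~\ref{p:crude},
\[
h\leq\big(12(2\pi)^m\eps\big)^{2/(m+2)}+\tfrac\pi2\eps
\leq\big(4\pi^2+\tfrac\pi2\big)\eps^{2/(m+2)}\leq42\,\eps^{2/(m+2)}.
\]
For the second inequality, note that $\arcsin\eps=o(\eps^{2/(m+2)})$, and
distinguish three cases.

\emph{Case 1: $n$ is odd and $\det U=1$, or $n$ is even and $\det U=-1$.}
Then $U$ itself has type $(m,\sigma)$. Apply Proposition~\ref{p:sharp} to $U$ with
$\tau=\sigma$.

\emph{Case 2: $n$ is even and $\det U=1$.}
The eigenvalues $1$ and $-1$ of $V$ have even multiplicities, and the first
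multiplicity is positive. Hence $V$ has type $(m,1)$. Apply
Proposition~\ref{p:sharp} to $V$ with $\tau=1$ and with
$\eps+\arcsin\eps=(2+o(1))\eps$ in place of $\eps$. Since $\sigma=2$, the resulting
constant is again $A_n$.

\emph{Case 3: $n$ is odd and $\det U=-1$.}
Both $1$ and $-1$ are eigenvalues of $V$, so $V$ has type $(m-1,2)$. By
Proposition~\ref{p:crude}, $\ex(K,VK)=O(\eps^{2/(m+1)})=o(\eps^{2/(m+2)})$.
\end{proof}

If the shape of the cone is fixed, then a linear bound holds. The extremal cones
of the next section must therefore vary with $\eps$.

\begin{proposition}
For every cone $K$ in $\R^n$ there is a constant $C_K$ such that
$\ex(K,UK)\leq C_K\ex(UK,K)$ for all $U\in O(n)$.
\end{proposition}

\begin{proof}
Let $f$ be as in \eqref{e:cob}. Since $K\cap\Sph=\{x\in\Sph\mid f(x)=1\}$, the
stabilizer of $f$ in $O(n)$ is $\Gamma:=\{U\mid UK=K\}$. Let $\Pi_k$ be the
orthogonal projector of $L^2(\Sph)$ onto the polynomials of degree at most $k$; it
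commutes with the action of $O(n)$. The stabilizers of the functions $\Pi_kf$ form a
decreasing sequence of compact Lie groups with intersection $\Gamma$. Such a
sequence is eventually constant, so some $\Pi_kf$ has stabilizer $\Gamma$. Its orbit
map is a smooth, hence bi-Lipschitz, embedding of the compact manifold
$O(n)/\Gamma$. By \eqref{e:tri}, and because $\Pi_k$ has a bounded kernel,
\[
\ex(K,UK)\leq d(U,\Gamma)\leq C\norm{\Pi_k(f-f\circ U^{-1})}_{L^2}
\leq C'\norm{f-f\circ U^{-1}}_{L^1}
\]
with $C,C'$ independent of $U$. The function $f-f\circ U^{-1}$ has mean zero, and it
is at least $-\ex(UK,K)$ by Lemma~\ref{l:G}. Its $L^1$ norm for the uniform
probability measure is thus at most $2\ex(UK,K)$.
\end{proof}

\section{Negative results}\label{s:neg}

Our examples live in $\HH=\R\times X$, where $X$ is a Hilbert space. For a bounded
closed convex set $C\subseteq X$ containing $0$, consider the cone
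$\widehat C:=\R_+(\{1\}\times C)$. For any two such sets $C$ and $D$,
\begin{equation}\label{e:compl}
(\widehat C,\widehat D^\ominus)\text{ is complementary.}
\end{equation}
Indeed, $p:=(1,0)\in\widehat D$ has a positive inner product with every nonzero
element of $\widehat C$, so the intersection is $\{0\}$. Also, $p\in\widehat C$ and
$-p$ is interior to $\widehat D^\ominus$, so $0$ is interior to the sum, which is
therefore $\HH$.

We take for $C$ the convex hull of a slowly shrinking orbit. In the plane, such
sets are familiar from the work of Dmitriev and Dynkin \cite{DD} on eigenvalues of
stochastic matrices.

\begin{lemma}{\bf (spiral cones)}\label{l:spiral}
Let $W$ be an orthogonal operator on $X$, let $u\in X$ be a unit vector, and let
$\eps\geq0$ and $\eta>0$. Suppose that
\begin{equation}\label{e:sp1}
\innp{W^ju,u}\leq\exp\big(2(j-1)\eps-2\eta\big)\qquad(j\geq1).
\end{equation}
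Then there is a complementary matched pair in $\R\times X$ with
\[
c_0(K_1,K_2)\leq\tanh\eps\quad\text{and}\quad c_0(K_1^\ominus,K_2^\ominus)\geq\tanh\eta.
\]
A sufficient condition for \eqref{e:sp1} is
\begin{equation}\label{e:sp2}
\tfrac14\norm{W^ju-u}^2+(j-1)\eps\geq\eta\qquad(j\geq1).
\end{equation}
\end{lemma}

\begin{proof}
Set $\rho:=e^{-2\eps}$, and let $C$ be the closed convex hull of $0$ and the points
$e^\eta\rho^jW^ju$, $j\geq0$. Set $K:=\widehat C$ and $U(t,x):=(t,Wx)$. The pair
$(K_1,K_2):=(UK,K^\ominus)$ is matched, and it is complementary by \eqref{e:compl}.

Let $x\in C$ and $r:=\norm{x}$. Since $\rho WC\subseteq C$, we have
$(1,\rho Wx)\in K$. The angle between this vector and $(1,Wx)$ is less than $\pi/2$.
By Cauchy--Schwarz, its sine is
\[
\frac{(1-\rho)r}{\sqrt{(1+r^2)(\rho^2r^2+1)}}\leq\frac{1-\rho}{1+\rho}=\tanh\eps.
\]
Hence $c_0(K_1,K_2)=\ex(UK,K)\leq\tanh\eps$.

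By \eqref{e:sp1}, $\innp{Wx,u}\leq e^{-\eta}$ for all $x\in C$. Thus
$b:=(-e^{-\eta},u)\in K_1^\ominus$, while $a:=(1,e^\eta u)\in K=K_2^\ominus$.
Now $\innp{a,b}=2\sinh\eta$ and $\norm a\norm b=2\cosh\eta$, which gives the second
estimate. Finally, \eqref{e:sp2} implies \eqref{e:sp1} because
$\innp{W^ju,u}=1-\frac12\norm{W^ju-u}^2$ and $1+t\leq e^t$.
\end{proof}

\begin{corollary}{\bf (no estimate in infinite dimensions)}\label{c:inf}
If $\HH$ is infinite-dimensional and $h<1$, then some complementary matched pair in
$\HH$ satisfies $c_0(K_1,K_2)=0$ and $c_0(K_1^\ominus,K_2^\ominus)\geq h$.
\end{corollary}

\begin{proof}
Write $\HH=\R\times X$. Let $W$ shift an orthonormal family $(u_j)_{j\in\Z}$ in $X$
and fix its orthogonal complement. Then \eqref{e:sp1} holds with $u=u_0$, $\eps=0$,
and every $\eta>0$.
\end{proof}

We can now prove that Theorem~\ref{t:upper} is sharp.

\begin{theorem}{\bf (the optimal exponent and constant)}\label{t:main}
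Let $n=2m+\sigma\geq3$ with $\sigma\in\{1,2\}$. Then:
\begin{enumerate}
\item $\frac1{21}\eps^{2/(m+2)}\leq\omega_n(\eps)\leq42\,\eps^{2/(m+2)}$ whenever
$0<\eps\leq1$.
\item $\displaystyle\lim_{\eps\downarrow0}\frac{\omega_n(\eps)}{\eps^{2/(m+2)}}
=A_n=\Big(\frac{\sigma\,\pi^m}{m^{m/2}\Delta_m}\Big)^{2/(m+2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{t:upper}. For the lower bounds, we verify
\eqref{e:sp2} in the real Hilbert space $X:=\mathbb C^m\times\R^{\sigma-1}$, which
has dimension $n-1$, and we use $\tanh\eps\leq\eps$.

(i): Set $\eta:=\eps^{2/(m+2)}/20$. Let $\alpha$ be uniform on $[0,1]^m$, and set
\[
W:=\operatorname{diag}(e^{2\pi\mathrm i\alpha_1},\dots,e^{2\pi\mathrm i\alpha_m})\oplus\Id,
\qquad u:=m^{-1/2}(1,\dots,1)\oplus0.
\]
For fixed $j\geq1$, the representative $x\in[-\frac12,\frac12]^m$ of $j\alpha$ modulo
$\Z^m$ is uniformly distributed, and
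\[
\tfrac14\norm{W^ju-u}^2=\frac1m\sum_{k=1}^m\sin^2(\pi x_k)\geq\frac4m\norm x^2.
\]
The unit ball of $\R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence the left side
is less than $\eta$ with probability at most
$(\pi e\eta/2)^{m/2}\leq(5\eta)^{m/2}\leq\frac12\eps^{m/(m+2)}$. The inequality in
\eqref{e:sp2} can fail only if $(j-1)\eps<\eta$, and there are at most $1+\eta/\eps$
such $j$. The probability of a failure is thus at most
\[
\tfrac12\eps^{m/(m+2)}(1+\eta/\eps)\leq\tfrac12+\tfrac1{40}<1.
\]
So \eqref{e:sp2} holds for some $\alpha$, and
$\omega_n(\eps)\geq\tanh\eta\geq\frac{20}{21}\eta$.

(ii): Fix $D>\Delta_m$, let $\eps$ be small, and set
\[
\eta_0:=\Big(\frac{\sigma\pi^m\eps}{m^{m/2}D}\Big)^{2/(m+2)},\qquad
T:=\frac{\pi}{\sqrt{m\eta_0}}.
\]
Then $\eta_0D/T^m=\sigma\eps$ and $\eta_0T^2=\pi^2/m$. Lemma~\ref{l:Dav} provides
$\alpha\in\R^m$ such that
\begin{equation}\label{e:alpha}
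\sigma l\eps+\frac{\pi^2}{m}\,d(l\alpha,\Z^m)^2\geq\eta_0\qquad(l\geq1).
\end{equation}
Set
\[
W:=\operatorname{diag}(e^{2\pi\mathrm i\alpha_1/\sigma},\dots,
e^{2\pi\mathrm i\alpha_m/\sigma})\oplus(-\Id).
\]
Let $u$ be a unit vector whose $m$ complex coordinates are equal and whose real
coordinate, present when $\sigma=2$, is $\sqrt{\eta_0}$.

If $\sigma=2$ and $j$ is odd, then the real coordinate alone gives
$\frac14\norm{W^ju-u}^2\geq\eta_0$. In all other cases, $j=\sigma l$ with $l\geq1$.
If $x\in[-\frac12,\frac12]^m$ represents $l\alpha$ modulo $\Z^m$, then
\[
\tfrac14\norm{W^ju-u}^2\geq\frac{1-\eta_0}{m}\sum_{k=1}^m\sin^2(\pi x_k).
\]
Either the right side is at least $\eta_0$, or every $x_k$ is $O(\sqrt{\eta_0})$ and
the right side is at least $(1-O(\eta_0))\pi^2\norm x^2/m$. The implied constants
depend only on $m$. In view of \eqref{e:alpha}, condition \eqref{e:sp2} holds with
$\eta=(1-O(\eta_0))\eta_0-\eps$. Since $m\geq1$, we have $\eps=o(\eta_0)$, and so
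$\omega_n(\eps)\geq\tanh\eta=(1-o(1))\eta_0$. Now let $D\downarrow\Delta_m$.
\end{proof}

Recall that Hermite's constant $\gamma_d$ is the largest possible squared length of
a shortest nonzero vector in a lattice of determinant $1$ in $\R^d$. Equivalently,
the unit ball of $\R^d$ has critical determinant $\gamma_d^{-d/2}$.

\begin{corollary}{\bf (values of the constant)}\label{c:constants}
We have $A_3=(2\pi^2)^{1/3}$, $A_4=(8\pi^2)^{1/3}$, and
\[
A_n=\Big(1+O\Big(\frac{\log n}{n}\Big)\Big)\frac{\pi^2\gamma_d}{d},
\qquad\text{where } d:=\lceil n/2\rceil=m+1.
\]
\end{corollary}

\begin{proof}
We apply Fact~\ref{f:Mink} to $L_1$. After permuting $p$, $q$, $-p-q$ and possibly
changing all signs, we may assume that $p$ and $q$ have nonnegative first
coordinates, so that $p=(1-x^2,x)$ and $q=(1-y^2,y)$. Then $p+q$ is a boundary point
exactly when $xy=-\frac12$. In that case,
$|\det(p,q)|=|x-y|(1+xy)=|x-y|/2\geq1/\sqrt2$, with equality for $x=-y=1/\sqrt2$.
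Hence $\Delta_1=1/\sqrt2$, which gives $A_3$ and $A_4$.

The lens $L_m$ lies in the unit ball. Since $|t|\leq\frac1{m+2}+\frac{m+2}4t^2$, it
contains the ellipsoid $\frac{m+2}4t^2+\norm x^2\leq\frac{m+1}{m+2}$, whose semiaxes
have product at least $2/\sqrt{e(m+2)}$. Therefore
\[
(m+2)^{-1/2}\leq\Delta_m\gamma_d^{d/2}\leq1.
\]
Insert this in \eqref{e:An} and use the classical bounds $1\leq\gamma_d\leq d$.
\end{proof}

In $\R^3$, the constant is approached by cones over almost regular polygons.

\begin{example}\label{ex:polygon}
Let $N$ be large and odd, let $W$ be the rotation of $X=\R^2$ through $4\pi/N$, and
set $\eps:=2\pi^2/N^3$. For a unit vector $u$, we have
$\frac14\norm{W^ju-u}^2=\sin^2(\pi k/N)$, where $k:=d(2j,N\Z)$. If $k=0$, then
$j\geq N$, and if $k=1$, then $j\geq(N-1)/2$. Hence \eqref{e:sp2} holds with
$\eta=(2\pi^2-o(1))/N^2$. The resulting cone $K_1$ is generated by $N$ vectors, and
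\[
c_0(K_1,K_2)\leq\frac{2\pi^2}{N^3},\qquad
c_0(K_1^\ominus,K_2^\ominus)\geq\frac{2\pi^2-o(1)}{N^2}=(A_3-o(1))\,\eps^{2/3}.
\]
\end{example}

Next we show that Theorem~\ref{t:stat} is sharp up to an absolute constant.
For $n\geq4$, congruence thus gives a strictly better exponent than the condition
on statistical dimensions.

\begin{theorem}{\bf (optimality of the exponent $2/n$)}\label{t:statlow}
Let $n\geq3$ and $0<\eps\leq1$. Then there is a complementary pair in $\R^n$ such that
\[
\delta(K_1)+\delta(K_2)=n,\qquad c_0(K_1,K_2)\leq\eps,\qquad
c_0(K_1^\ominus,K_2^\ominus)\geq\tfrac1{1200}\,\eps^{2/n}.
\]
\end{theorem}

\begin{proof}
Let $C_t\subseteq\R\times\R^{n-1}$ be the circular cone with axis $(1,0)$ and
half-aperture $\pi/4+t$. Fix a unit vector $u\in\R^{n-1}$, and set
\[
\beta:=\eps^{2/n}/576,\qquad r:=\tan(\pi/4+\beta),\qquad K:=C_0+\R_+(1,ru).
\]
Then $K$ is the cone over a compact convex set, and $C_0\subseteq K\subseteq C_\beta$.

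Write a uniform point of $\Sph$ as $x=(\cos\psi,v\sin\psi)$. The unit vector $v$ is
uniform and independent of $\psi$, and $\psi\in[0,\pi]$ has density proportional to
$\sin^{n-2}\psi$. The function
\[
g(t):=\delta(C_t)/n=\E\cos^2\big(\min\{(\psi-\pi/4-t)_+,\pi/2\}\big)
\]
has derivative $g'(t)=\E\sin\big(2\min\{(\psi-\pi/4-t)_+,\pi/2\}\big)$. Let
$0\leq t\leq\pi/12$. The last integrand is nonnegative, and it is at least $1/2$ on
the event $|\psi-\pi/2|\leq\pi/12$, which has probability at least $1/6$. Hence
$1/12\leq g'\leq1$ on $[0,\pi/12]$.

The vector $x-\Pro_{C_0}x$ is a nonnegative combination of $(-1,v)$ and $(-1,0)$.
If $\innp{u,v}\leq1/r$, it thus lies in $K^\ominus$, and $\Pro_Kx=\Pro_{C_0}x$ by
Fact~\ref{f:Moreau}. Set $s:=\sqrt{1-r^{-2}}$, so that
$s^2=2\sin2\beta/(1+\sin2\beta)\leq4\beta$. The event $\innp{u,v}>1/r$ has probability
\[
p=\frac{\int_0^sy^{n-3}(1-y^2)^{-1/2}\,dy}{2\int_0^1y^{n-3}(1-y^2)^{-1/2}\,dy}
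\leq\frac{s^{n-2}}2\leq\frac{\eps^{(n-2)/n}}{24}.
\]
On this event we use $\norm{\Pro_Kx}\leq\norm{\Pro_{C_\beta}x}$. Choose
$t\in[0,\beta]$ with $\delta(C_t)=\delta(K)$. By independence,
\[
t/12\leq g(t)-g(0)\leq p\,\big(g(\beta)-g(0)\big)\leq p\beta.
\]
Hence $t\leq\frac12\beta\eps^{(n-2)/n}\leq\min\{\beta/2,\eps\}$.

The pair $(K_1,K_2):=(C_t,K^\ominus)$ is complementary by \eqref{e:compl}, and
$\delta(K_1)+\delta(K_2)=\delta(K)+\delta(K^\ominus)=n$. Moreover,
$c_0(K_1,K_2)=\ex(C_t,K)\leq\sin t\leq\eps$. Since $(1,ru)\in K$,
\[
c_0(K_1^\ominus,K_2^\ominus)=\ex(K,C_t)\geq\sin(\beta-t)\geq\sin(\beta/2)
\geq\tfrac1{1200}\,\eps^{2/n}.\qedhere
\]
\end{proof}

\begin{remark}{\bf (Friedrichs angles)}
A complementary pair satisfies $K_1\cap K_2=\{0\}=K_1^\ominus\cap K_2^\ominus$, so
$c=c_0$ for the pair and for its polar pair. Theorems~\ref{t:main}
and~\ref{t:statlow} and Corollary~\ref{c:inf} therefore remain true with $c$ in
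place of $c_0$, and they equally limit extensions of Solmon's identity to polar pairs.
\end{remark}

\begin{remark}{\bf (the dual-polar variant of Solmon's identity)}
Question~4.1 of \cite{BOW} asks whether nonlinear cones can satisfy the hypotheses
of \cite[Theorem~4.2]{BOW}. They cannot. Those hypotheses include that
$c(K_1,K_2)<1$ and that $M:=K_1\cap K_2$ and $K_1^\oplus\cap K_2^\ominus$ are linear.
Set $K_i':=K_i\cap M^\perp$. Then $K_i=M+K_i'$ and $c_0(K_1',K_2')<1$, and the latter
implies that $K_1'-K_2'$ is closed \cite[Theorem~4.7]{BOW2}. The orthogonal sum
$K_1-K_2=M+(K_1'-K_2')$ is then closed, so it equals the subspace
$(K_1^\oplus\cap K_2^\ominus)^\oplus$. Thus $K_1'-K_2'=(K_1-K_2)\cap M^\perp$ is
linear. Two cones with trivial intersection and linear difference are themselves
linear \cite[Lemma~4.1]{BOW}. Hence $K_1'$ and $K_2'$ are linear, and so are $K_1$
and $K_2$.
\end{remark}

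In Example~\ref{ex:polygon}, the ratio of the two cosines grows like the number of
generators. We do not know whether it can grow faster.

\begin{question}
Is there an absolute constant $C$ such that
$c_0(K_1^\ominus,K_2^\ominus)\leq CN\,c_0(K_1,K_2)$ for every matched pair in which
$K_1$ is generated by $N$ vectors?
\end{question}

\end{document}
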